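# The exact error of the fixed-count bootstrap in autoregressive duration models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For autoregressive conditional duration (ACD) models observed over a time span $[0,T]$, the fixed-count bootstrap is known to be first-order valid for every tail index $\kappa$. We determine how far this result can be improved in the exponential ACD model of order one, at each point of its stationarity region. The leading one-sided error of the fixed-count bootstrap-$t$ for the autoregressive coefficient $\alpha$ is an explicit constant times $T^{-1/2}$ if $\kappa>1$, $(\log T)^{3/2}T^{-1/2}$ if $\kappa=1$, and $T^{-\kappa/2}\log T$ if $\kappa<1$. The constant vanishes only at $\alpha=1/2$. With infinite-mean durations, the error exceeds the convergence rate of the estimator by a factor $\log T$, and it coincides to leading order with the errors of the percentile bootstrap and the normal approximation. For a constant initial value, the null-restricted parametric random-count bootstrap removes the leading error. The proofs rest on an expansion for stopped sums that requires no moments of the waiting times.

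## 1. Introduction

The ACD model of Engle and Russell (1998) describes waiting times $x_1,x_2,\dots$ between events. If events are recorded up to calendar time $T$, the sample size is
$$N=n(T)=\max\{k\ge0: t_k\le T\},\qquad t_k=x_1+\dots+x_k.$$
A bootstrap can hold either $N$ or $T$ fixed. Cavaliere, Rahbek and Vilandt (2026), henceforth CRV, study the first choice, the *fixed-count* bootstrap. In the exponential ACD(1) model they prove that its one-sided $p$-value is asymptotically uniform, even when the durations have infinite mean.

With a deterministic sample size $n$ one expects more. The bootstrap-$t$ typically reduces one-sided errors from order $n^{-1/2}$ to order $n^{-1}$ (Hall, 1992). We show that in the setting of CRV this refinement is lost. For the fixed-count bootstrap-$t$ $p$-value $\hat p^*_\tau$ and each $p\in(0,1)$,
$$\mathbb P(\hat p^*_\tau\le p)=p-b\,\phi(z_p)\,r(T)+o(r(T)),\qquad 
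r(T)=\begin{cases}T^{-1/2},&\kappa>1,\\ (\log T)^{3/2}\,T^{-1/2},&\kappa=1,\\ T^{-\kappa/2}\log T,&\kappa<1.\end{cases}\tag{1.1}$$
The constant $b$ is explicit, and it is zero only if the autoregressive coefficient equals $1/2$. For $\kappa\le1$ the error is thus of order $N^{-1/2}\log N$, so even the Berry–Esseen rate is not attained.

The same error remains if the bootstrap is replaced by an oracle that knows the exact law of the $t$-statistic for every deterministic sample size. On the other hand, for a constant initial value, the null-restricted parametric bootstrap that holds $T$ fixed has error $o(r(T))$.

The logarithm has a simple source. An infinite-mean sample typically ends during an excursion in which the durations climb to a power of $T$. The climb takes of order $\log T$ steps with unusually large innovations, and it adds a multiple of $\log T$ to the score. Lemma A.1 shows that, in the standardized score, the earlier observations offset only half of this contribution.

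The first-order theory under calendar-time sampling is due to Cavaliere, Mikosch, Rahbek and Vilandt (2024, 2025, 2026). Striaukas and Roth (2026) extend it to high-dimensional covariates, also using regenerative cycles. We know of no earlier second-order result for infinite-mean durations.

Second-order effects of stopping are familiar in sequential analysis; see Woodroofe (1986), Woodroofe and Keener (1987) and, for resampling, Chuang and Lai (1998). The closest result is that of Keener (2006) for stopped random walks with i.i.d. increments. His expansion for $t$-statistics requires more than two moments of the variable that drives the stopping, which here would mean $\kappa>2$. His stopping term agrees with the finite-mean limit of the corresponding term in Lemma A.1. Bertail and Clémençon (2006) likewise obtain second-order accuracy for Markov chains by reproducing their renewal structure.

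Section 2 presents the model and the non-bootstrap expansion. Section 3 defines the bootstrap schemes, Section 4 gives their errors, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** $Z$ is standard normal, with distribution function $\Phi$, density $\phi$ and quantiles $z_p$. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $\mathbb P^*$ for bootstrap probability. The constant $C$ may change from line to line. A statistic is set to zero where it is undefined.

## 2. Model and non-bootstrap asymptotics

Let $\theta=(\omega,\alpha)'$, with true value $\theta_0$, and
$$x_i=\psi_i(\theta_0)\varepsilon_i,\qquad \psi_i(\theta)=\omega+\alpha x_{i-1}.$$

**Assumption 2.1.** *(i) The $\varepsilon_i$ are i.i.d. standard exponential and $\mathbb E\log(\alpha_0\varepsilon_i)<0$. (ii) $\theta_0$ is interior to the compact set $\Theta\subset(0,\infty)^2$. (iii) $x_0\ge0$ is independent of $\{\varepsilon_i\}_{i\ge1}$, and is either constant or drawn from the stationary law.*

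The estimator $\hat\theta_n$ maximizes $\mathcal L_n(\theta)=-\sum_{i\le n}\{\log\psi_i(\theta)+x_i/\psi_i(\theta)\}$ over $\Theta$. With $\mathcal I_n$ the observed information and $\iota_2=(0,1)'$, the $t$-statistic is
$$\tau_n=(\hat\alpha_n-\alpha_0)\big/\{\iota_2'\mathcal I_n(\hat\theta_n)^{-1}\iota_2\}^{1/2}.$$
Put $v_i=(1,x_{i-1})'$ and $\psi_i=\psi_i(\theta_0)$. Under the stationary law, let $\Omega=\mathbb E[v_iv_i'/\psi_i^2]$ and $V_\alpha=\iota_2'\Omega^{-1}\iota_2$.

The tail index is the positive solution of $\alpha_0^\kappa\Gamma(1+\kappa)=1$, so $\kappa>1$ exactly when $\alpha_0<1$. For the stationary process it is known (see CRV, Sections 1–2) that
$$\mathbb P(x_i>t)\sim c_\kappa t^{-\kappa},\qquad g/N\overset d\to A_\kappa,\tag{2.1}$$
where $c_\kappa>0$ and $g=g_\kappa(T)$ is given by
$$(g,A_\kappa)=\begin{cases}(T,\ \mu_0),&\kappa>1,\\ (T/\log T,\ c_0),&\kappa=1,\\ (T^\kappa,\ \lambda_\kappa^{-1}),&\kappa<1.\end{cases}$$
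Here $\mu_0=\omega_0/(1-\alpha_0)$, $c_0=\omega_0/\mathbb E[\varepsilon_i\log\varepsilon_i]$, and $\lambda_\kappa^{-1/\kappa}$ is a positive $\kappa$-stable variable.

Let $\Lambda_T=1$ if $\kappa>1$ and $\Lambda_T=\log T$ otherwise, so that $r(T)=\Lambda_Tg^{-1/2}$. Define $e_T=\mathbb E[A_\kappa^{1/2}]\,g^{-1/2}$ and
$$a=-\sqrt{V_\alpha}\,\frac{d\kappa}{d\alpha_0}=\frac{\kappa\sqrt{V_\alpha}}{\alpha_0\{\log\alpha_0+\Gamma'(1+\kappa)/\Gamma(1+\kappa)\}}.$$
The constant in (1.1) is
$$b=\begin{cases}\sqrt{\dfrac{V_\alpha}{\mu_0}}\Big(\mu_0-\dfrac{\Omega_{12}}{\Omega_{11}}\Big)\dfrac{2\alpha_0-1}{2(1-\alpha_0)},&\kappa>1,\\[2mm] a\sqrt{c_0}/4,&\kappa=1,\\ a\,\mathbb E[\lambda_\kappa^{-1/2}]/2,&\kappa<1.\end{cases}\tag{2.2}$$
We have $a>0$, because $q\mapsto\log\mathbb E(\alpha_0\varepsilon_i)^q$ is strictly convex and vanishes at $0$ and $\kappa$. Also $\Omega_{12}/\Omega_{11}<\mu_0$, because this ratio is the mean of $x_{i-1}$ under the decreasing weight $\psi_i^{-2}$. Hence $b$ has the sign of $\alpha_0-1/2$.

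**Theorem 2.1 (Non-bootstrap expansion).** *Let Assumption 2.1 hold, and let $U_n$ be either $\tau_n$ or $\sqrt{n/V_\alpha}\,(\hat\alpha_n-\alpha_0)$. There is a polynomial $\pi$, depending on this choice, such that for each $z$,*
$$\mathbb P(U_n\le z)=\Phi(z)+n^{-1/2}\pi(z)\phi(z)+o(n^{-1/2}),\qquad n\to\infty,\tag{2.3}$$
$$\mathbb P(U_N\le z)=\Phi(z)+\{e_T\,\pi(z)-b\,r(T)\}\phi(z)+o(r(T)),\qquad T\to\infty.\tag{2.4}$$

The term $e_T\pi(z)$ is the usual Edgeworth correction, averaged over the count. The term $b\,r(T)$ comes from the dependence between the count and the data. For $\kappa\le1$ it dominates.

## 3. Bootstrap algorithms

Bootstrap durations are generated by $x_i^*=(\omega^*+\alpha^*x^*_{i-1})\varepsilon_i^*$, with $x_0^*=x_0$. As in CRV, three choices have to be made.

- The *unrestricted* bootstrap uses $\theta^*=\hat\theta_N$. The *restricted* bootstrap uses the maximizer $\tilde\theta_N=(\tilde\omega_N,\alpha_0)'$ of $\mathcal L_N$ under $\alpha=\alpha_0$.
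- The *parametric* bootstrap draws standard exponential $\varepsilon_i^*$. The *residual* bootstrap resamples the $x_i/\psi_i(\theta^*)$, rescaled to have mean one.
- The *fixed-count* bootstrap generates $N$ durations. The *random-count* bootstrap retains those completed by time $T$.

Let $\hat\alpha^*$ be the bootstrap estimator and $\tau^*$ its $t$-statistic, centred at $\alpha^*$. The studentized and percentile $p$-values are
$$\hat p^*_\tau=\mathbb P^*(\tau^*\le\tau_N),\qquad \hat p^*=\mathbb P^*(\hat\alpha^*-\alpha^*\le\hat\alpha_N-\alpha_0).$$
Corollary 4.1 of CRV states that $\hat p^*$ is asymptotically uniform for the unrestricted fixed-count residual bootstrap.

## 4. Bootstrap theory

### 4.1 Error of the fixed-count bootstrap

**Theorem 4.1 (Fixed-count bootstrap).** *Let Assumption 2.1 hold and fix $p\in(0,1)$. Consider the fixed-count bootstrap, restricted or unrestricted, parametric or residual.*

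1. *For every $\kappa>0$,*
$$\mathbb P(\hat p_\tau^*\le p)=p-b\,\phi(z_p)\,r(T)+o(r(T)).\tag{4.1}$$
2. *The same expansion holds for $\hat p^*$ if $\kappa\le1$, and also if $\kappa>1$ and $p=1/2$.*
3. *Let $q_n(p)$ be the exact $p$-quantile of $\tau_n$ for deterministic $n$. Let $C_T$ be any random critical value such that, for every $\delta>0$,*
$$\mathbb P\big(\sqrt N\,|C_T-q_N(p)|>\delta\Lambda_T\big)=o(r(T)).$$
*Then $\mathbb P(\tau_N\le C_T)$ also equals the right-hand side of (4.1).*

Part 3 shows that a better approximation to the fixed-sample law cannot help. It covers the oracle $C_T=q_N(p)$ and, when $\kappa\le1$, the normal critical value $z_p$.

Taking $p=1/2$ gives a lower bound on the rate in Corollary 4.1 of CRV.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1,*
$$\liminf_{T\to\infty}\ r(T)^{-1}\sup_{p}|\mathbb P(\hat p^*\le p)-p|\ \ge\ |b|\,\phi(0),$$
*and likewise for $\hat p_\tau^*$. The bound is positive unless $\alpha_0=1/2$.*

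### 4.2 Confidence intervals

The proof of Theorem 4.1 applies equally to bootstrap quantiles. Consider the equal-tailed fixed-count bootstrap-$t$ interval with nominal coverage $1-p$. Up to $o(r(T))$, it lies above $\alpha_0$ with probability $p/2+b\phi(z_{p/2})r(T)$, and below $\alpha_0$ with probability $p/2-b\phi(z_{p/2})r(T)$. For $\kappa\le1$ the same is true of the reverse percentile interval.

These leading terms cancel in the total coverage, but each confidence bound is affected. In particular, at the integrated boundary $\alpha_0=1$, the one-sided test against $\alpha>1$ over-rejects by an amount of exact order $(\log T)^{3/2}T^{-1/2}$.

### 4.3 The random-count bootstrap

The next result shows that the error in Theorem 4.1 can be avoided without knowledge of $\omega_0$.

**Theorem 4.2 (Random-count bootstrap).** *Let Assumption 2.1 hold with $x_0$ constant. For the restricted parametric random-count bootstrap, every $\kappa>0$ and each $p\in(0,1)$,*
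$$\mathbb P(\hat p^*_\tau\le p)=p+o(r(T)).$$

## 5. Conclusion

In the exponential ACD(1) model, the fixed-count bootstrap-$t$ is second-order accurate for one-sided inference on $\alpha$ at exactly one stationary value of that coefficient, $\alpha_0=1/2$. With infinite-mean durations, it does not reduce the leading error of the normal approximation at all.

The results are asymptotic and pointwise in $\theta_0$, and they do not rank the methods in finite samples. We have not determined the exact order of the total two-sided coverage error, or the accuracy of the other random-count schemes.

# Appendix: Proofs and auxiliary results

Lemmas B.1 and B.2 concern deterministic sample sizes. They are used throughout, and their proofs in Section B.3 do not depend on the other results.

## A. Proof of Theorem 2.1

### A.1 A renewal lemma

The following lemma uses the equation of Stein (1972). It places no moment or smoothness condition on the waiting times.

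**Lemma A.1.** *Let $(X_j,D_j)_{j\ge1}$ be i.i.d., with $D_j>0$, $\mathbb EX_j=0$, $\mathbb EX_j^2=1$ and all moments of $X_j$ finite. Put*
$$\nu=\min\{k:D_1+\dots+D_k>T\},\qquad W=\nu^{-1/2}\sum_{j\le\nu}X_j,\qquad k_T=T/\mathbb E[D_1\wedge T].$$
*Let $f'$ be a Schwartz function and $h(x)=-\int_0^1\mathbb Ef'(ux+\sqrt{1-u^2}Z)\,du$. Then*
$$\mathbb Ef(W)=\mathbb Ef(Z)+\tfrac12\mathbb E\big[\nu^{-1/2}\{X_\nu f'(W)-\mathbb E[X_1^3]\,h''(W)\}\big]+O(k_T^{-3/4}).$$
*The implied constant depends only on the moments of $X_1$ and the Schwartz seminorms of $f'$.*

*Proof.* Markov's inequality and Wald's identity, applied to the $D_j\wedge T$, give
$$\mathbb P(\nu\le k)\le k/k_T,\qquad \mathbb E\nu\le2k_T,\qquad\text{hence}\quad \mathbb E\nu^{-q}\le C_qk_T^{-q}\quad(0<q<1).\tag{A.1}$$
Also $\mathbb E|X_\nu|^q\le2k_T\mathbb E|X_1|^q$ for every $q$. By Hölder's inequality, $\mathbb E[(1+X_1^4+X_\nu^4)/\nu]=O(k_T^{-3/4})$. We write $\approx$ for equality up to a multiple of this expectation.

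The function $h$ solves $h'-xh=f-\mathbb Ef(Z)$, so $h''-xh'=f'+h$. Differentiating its definition gives $|h^{(j)}(x)|\le C_j(1+|x|)^{-j-1}$.

Let $S_k=X_1+\dots+X_k$. For $|F(k,x)|\le C(1+k)$, put $\mathcal DF(k,x)=\mathbb EF(k+1,x+X_1)-F(k,x)$. We claim that, for integers $l\ge1$,
$$\mathbb E[X_1^lF(\nu-1,S_\nu-X_1)]=\mathbb E[X_1^l]\,\mathbb EF(\nu,S_\nu)-\mathbb E[X_\nu^l\,\mathcal DF(\nu-1,S_{\nu-1})].\tag{A.2}$$
To see this, delete the first pair. Let $S'_k$ and $\Sigma'_k$ be the partial sums of the remaining $X$'s and $D$'s, and let $\nu'$ be their passage time over $T$. Then
$$F(\nu',S'_{\nu'})-F(\nu-1,S_\nu-X_1)=\sum_{k\ge0}\{F(k+1,S'_{k+1})-F(k,S'_k)\}\,\mathbb I(\Sigma_k'\le T<\Sigma'_k+D_1).$$
Multiply by $X_1^l$ and take expectations; all terms are summable since $\nu'$ has all moments. In the $k$th term, integrate out the last increment of $S'_{k+1}$, and then relabel $(X_1,D_1)$ as pair number $k+1$. The indicator becomes that of $\{\nu=k+1\}$, which proves (A.2).

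On $\{\nu=k\}$ the first $k-1$ pairs are exchangeable, so
$$\mathbb E[Wh(W)]=\mathbb E[\nu^{-1/2}X_\nu h(W)]+\mathbb E[(\nu-1)\nu^{-1/2}X_1h(W)].$$
Let $F_j(k,x)=k(k+1)^{-(j+1)/2}h^{(j)}(x/\sqrt{k+1})$. By Taylor's theorem in $X_1$, the last expectation is
$$\approx\sum_{j=0}^2\frac1{j!}\,\mathbb E[X_1^{j+1}F_j(\nu-1,S_\nu-X_1)].$$
Taylor's theorem also shows that $\mathcal DF_1$ and $\mathcal DF_2$ are $O(1/(k+1))$, uniformly in $x$. With $y=x/\sqrt{k+1}$, it gives
$$\mathcal DF_0(k,x)=\frac{h(y)-yh'(y)+h''(y)}{2\sqrt{k+1}}+O\Big(\frac1{k+1}\Big)=\frac{h(y)+f'(y)/2}{\sqrt{k+1}}+O\Big(\frac1{k+1}\Big).$$
By (A.2), the three summands are therefore, in the sense of $\approx$,
$$-\mathbb E[\nu^{-1/2}X_\nu(h+f'/2)(W)],\qquad \mathbb Eh'(W),\qquad \tfrac12\mathbb E[X_1^3]\,\mathbb E[\nu^{-1/2}h''(W)].$$
Substitute these in $\mathbb Ef(W)-\mathbb Ef(Z)=\mathbb E[h'(W)-Wh(W)]$. ∎

### A.2 Regeneration

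In the rest of Appendix A, the law of $x_0$ may depend on $T$, provided that $\mathbb P(x_0>t)\le Ct^{-\kappa}$. Define
$$\mathbf c=\Omega^{-1}\iota_2/\sqrt{V_\alpha}=\sqrt{V_\alpha}\,(-\Omega_{12}/\Omega_{11},\,1)',\qquad \xi_i=(\varepsilon_i-1)\mathbf c'v_i/\psi_i,\qquad \xi_i^\ddagger=\varepsilon_i^2-4\varepsilon_i+2.$$
From now on $S_k=\xi_1+\dots+\xi_k$. Both $\xi_i$ and $\xi_i^\ddagger$ are martingale differences. Under stationarity, $\mathbb E\xi_i^2=1$ and $\mathbb E[\xi_i\xi^\ddagger_i]=0$.

Consider the linear span of $\xi_i^\ddagger$ and of the centred entries of the $i$th score and Hessian contributions at $\theta_0$. Complete $(\xi_i,\xi_i^\ddagger)$ to a basis $\boldsymbol\xi_i=\boldsymbol\xi(x_{i-1},x_i)\in\mathbb R^d$ of this span. Each coordinate of $\boldsymbol\xi(x,y)$ is a polynomial in $y/(\omega_0+\alpha_0x)$ whose coefficients are smooth bounded functions of $x$. For vectors in $\mathbb R^d$, the same letter in light type denotes the first coordinate.

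The next construction is a splitting of the type used by Ney and Nummelin (1987).

**Lemma A.2.** *On an enlarged probability space, the sequence $\{x_i\}$ can be cut into cycles $j=0,1,\dots$ at stopping times of a filtration $\{\mathcal F_i\}$ such that $\{\varepsilon_l\}_{l>i}$ is independent of $\mathcal F_i$. Let $L_j,\mathbf Y_j,D_j,H_j$ be the sums of $1,\boldsymbol\xi_i,x_i,1+\varepsilon_i$ over cycle $j$. Then:*

*(a) $\mathbf Y_j=\mathbf Y_j^\circ+\mathbf K_j$, where $\mathbf K_j$ is independent of $(L_j,\mathbf Y_j^\circ,D_j)$ and uniform on a fixed centred cube, with covariance $\sigma^2I$, $0<\sigma<1$. We call $(L_j,\mathbf Y_j^\circ,\mathbf K_j,D_j)$ the totals of the cycle.*

*(b) The last duration of cycle $j$ is uniform on a fixed bounded interval. Together with all that follows it, it is independent of the starting state of cycle $j$ and of the totals of cycles $0,\dots,j$. The totals for $j\ge1$ are i.i.d., and $D_1$ has a density.*

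*(c) For some $\delta>0$ and all $0<q<\kappa$, $\mathbb Ee^{\delta H_j}$ and $\mathbb ED_j^q$ are bounded in $j$ and $T$.*

*Proof.* Put $\Xi(x,y)=(\boldsymbol\xi(x,y),y)$. We first show that the vectors $\partial_2\Xi(x,y)+\partial_1\Xi(y,z)$, for $x,y,z>0$, span $\mathbb R^{d+1}$.

Suppose that $G(x,y)=\beta'\boldsymbol\xi(x,y)+\beta_0y$ satisfies $\partial_2G(x,y)+\partial_1G(y,z)\equiv0$. Then $\partial_2G(x,y)$ does not depend on $x$, and letting $x\to\infty$ shows that it equals $\beta_0$. Thus $\partial_1G=-\beta_0$. Since $G(\cdot,z)$ is bounded, $\beta_0=0$. So $\beta'\boldsymbol\xi$ is constant. It has mean zero, and hence $\beta=0$.

Concatenate $d+1$ triples $(x,y,z)$ that give independent vectors, append one more coordinate, and put $k_0=3d+4$. At the resulting point, with $x_0=1$, the map
$$(x_1,\dots,x_{k_0})\mapsto\Big(x_{k_0},\ \sum_{i\le k_0}\boldsymbol\xi_i,\ \sum_{i\le k_0}x_i\Big)$$
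has full rank. The transition density is positive and continuous. By the inverse function theorem, there are an interval $I_0\ni1$, a box $I_1\times\text{cube}\times I_2$ and $\delta_0>0$ with the following property: for all $x_0\in I_0$, the law of the image dominates $\delta_0$ times the uniform law on the box.

Divide the indices into blocks of length $k_0$. When a block starts from $I_0$, toss a coin at its end. The success probability is the density of the minorizing measure with respect to the law of the image, evaluated at the realized image. End a cycle at each success. Given the history before a block and its success, the image is uniform on the box. This proves (a) and (b).

For $0<s<\kappa\wedge1$ we have $\mathbb E[x_1^s\mid x_0]\le\rho x_0^s+C$ with $\rho<1$. From any bounded set of states, the probability of a success within two blocks is bounded below. Hence $L_j$ has an exponential moment (Meyn and Tweedie, 1993, Chapter 15). So does $H_j$, by Chernoff's bound for sums of innovations. Finally, $D^q\le\sum_iL^qx_i^q\,\mathbb I(i\le L)$ within any cycle. Apply Hölder's inequality, using $\sup_i\mathbb Ex_i^{q'}<\infty$ for $q<q'<\kappa$. ∎

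Unindexed $L,\mathbf Y,D,H$ refer to a cycle with $j\ge1$, re-indexed to start at time zero. Put $\bar L=\mathbb EL$. By the ergodic theorem, the expected sum of an integrable function of $(x_{i-1},x_i)$ over such a cycle is $\bar L$ times its stationary mean. Together with optional stopping, this gives
$$\mathbb E\mathbf Y=0,\qquad \mathbb EY^2=\bar L,\qquad\mathbb E[YY^\ddagger]=0,\qquad \mathbb EY_0=0,\tag{A.3}$$
and $\mathbb ED=\bar L\mu_0$ when $\kappa>1$.

### A.3 The last cycle

Tail estimates like (a) below go back to Kesten, Kozlov and Spitzer (1975). The logarithmic climb behind (b) is studied for perpetuities by Buraczewski et al. (2016). We prove the forms needed here.

**Lemma A.3.** *Let $\kappa\le1$. As $t\to\infty$:*

*(a) $t^\kappa\mathbb P(D>t)$ has a finite positive limit.*

*(b) Conditionally on $D>t$, both $Y/\log t$ and $S_{n(t)}/\log t$ tend to $a$ in probability.*

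*Proof.* (a) Let $\Pi_j=\sum_{i>j}\prod_{l=j+1}^i\alpha_0\varepsilon_l$. This variable is independent of $\mathcal F_j$, and $(\omega_0/\alpha_0)\Pi_j$ has the stationary law, whose tail is given in (2.1). Summing the identity $x_j(1+\Pi_j)=(\omega_0/\alpha_0+x_{j-1})\Pi_{j-1}$ gives, for fixed $k\ge1$,
$$D=t_{k\wedge L}+\mathbb I(L>k)\,x_k\Pi_k+E_k,\qquad E_k=\frac{\omega_0}{\alpha_0}\sum_{j\ge k}\mathbb I(L>j)\Pi_j-\mathbb I(L>k)\,x_L\Pi_L.$$
The first term has all moments. The second is the product of $\Pi_k$ and an independent factor with all moments. By Breiman (1965), its tail is $(C_k+o(1))t^{-\kappa}$ for some $C_k<\infty$. A union bound with thresholds proportional to $t/j^2$ gives
$$t^\kappa\mathbb P(|E_k|>t)\le C\sum_{j\ge k}j^{2\kappa}\mathbb P(L>j)=:\gamma_k,\qquad\gamma_k\to0.$$
Thus, for $0<\delta<1$, all limit points of $t^\kappa\mathbb P(D>t)$ lie between $(1+\delta)^{-\kappa}C_k-C\delta^{-\kappa}\gamma_k$ and $(1-\delta)^{-\kappa}C_k+C\delta^{-\kappa}\gamma_k$. Letting $k\to\infty$ and then $\delta\to0$ shows that a finite limit exists. If it were zero, then $k_T/g\to\infty$. By (A.1), $N/g$ would then tend to infinity in probability, contradicting (2.1).

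(b) Choose $M$ with $\mathbb P(H>M\log t)=O(t^{-2})$, and fix $\delta>0$. For $k\le M\log t$, let
$$B_k^\pm=\Big\{t_k>t,\ \ \sum_{i\le k}(1+\varepsilon_i)\le M\log t,\ \ \pm(S_k-a\log t)>\delta\log t\Big\}.$$
For small $u$, the parameter $\theta_u=\theta_0+u\mathbf c$ has tail index $\kappa_u=\kappa-au+O(u^2)$. Moreover,
$$\mathcal L_k(\theta_u)-\mathcal L_k(\theta_0)\ge uS_k-Cu^2\sum_{i\le k}(1+\varepsilon_i).$$
Give $u$ the sign $\pm$. A change of measure, followed by Markov's inequality with exponents below $\kappa_u$, gives
$$t^{au+\delta|u|-CMu^2}\,\mathbb P(B_k^\pm)\le\mathbb P_{\theta_u}(t_k>t)\le t^{-\kappa_u+o(1)}.$$
So $\mathbb P(B_k^\pm)\le t^{-\kappa-\delta|u|/2}$ for a small fixed $|u|$ and large $t$. A union bound over $k$ and part (a) prove the claim for $S_L=Y$ and for $S_{n(t)+1}$.

To remove the last increment, note that $|\xi_k|\le C(1+\varepsilon_k)$ and $t_k\le(t_{k-1}+\psi_k)(1+\varepsilon_k)$. Markov's inequality gives $\mathbb P(t_k>t,\ \varepsilon_k>\delta\log t)\le t^{-\kappa-\delta+o(1)}$, uniformly in $k\le M\log t$. ∎

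It follows that $k_T\asymp g$ for every $\kappa$. By Lemma A.2(c), $\mathbb P(D_0>T/2)=o(g^{-1/2})$, and we work on $\{D_0\le T/2\}$ from now on.

Let $\nu=\min\{k:D_0+\dots+D_k>T\}$ and $\bar n=\bar L\nu$. Lemma A.1 and (A.1) apply conditionally on $D_0$. Let $\mathbf R$ be the sum of the $\boldsymbol\xi_i$ in cycle $\nu$ with $i\le N$. Define
$$\zeta=Y_0+R-\tfrac12Y_\nu^\circ,\qquad \mathbf Z_k=(\bar Lk)^{-1/2}\sum_{j=1}^k(\mathbf Y^\circ_j,\ L_j-\bar L),$$
and let $\mathbf Z_\infty$ be the Gaussian limit of $\mathbf Z_k$.

**Lemma A.4.** *For every $q$, $\|\mathbf Z_\nu\|_q=O(1)$ and $\|H_\nu\|_q=O(\log T)$. Moreover:*

*(a) For continuous $\Psi$ of polynomial growth, $\mathbb E[\bar n^{-1/2}\Psi(\mathbf Z_\nu)]=e_T\{\mathbb E\Psi(\mathbf Z_\infty)+o(1)\}$.*

*(b) For bounded Lipschitz $\Psi$, $\mathbb E[\bar n^{-1/2}\zeta\,\Psi(\mathbf Z_\nu)]=e_T\Lambda_T\{\eta\,\mathbb E\Psi(\mathbf Z_\infty)+o(1)\}$. Here, with $\mathbb E[x_i\xi_i]$ a stationary mean,*
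$$\eta=\frac{\mathbb E[YD]}{2\bar L\mu_0}-\frac{\mathbb E[x_i\xi_i]}{\mu_0}\ \ (\kappa>1),\qquad\eta=\frac a4\ \ (\kappa=1),\qquad\eta=\frac a2\ \ (\kappa<1).$$

*Proof.* Split according to $2^l\le\nu<2^{l+1}$. The Cauchy–Schwarz and Doob inequalities and (A.1) give
$$\mathbb E|\mathbf Z_\nu|^q\le C\sum_l\min(2^l/g,\ g/2^l)^{1/2}\le C.$$
The bound on $H_\nu$ follows from $\mathbb Ee^{\delta H_\nu}\le\mathbb E\nu\,\mathbb Ee^{\delta H}$.

(a) If $\kappa\ge1$, the weak law of large numbers gives $\nu/k_T\to1$ in probability, and Anscombe's theorem gives $\mathbf Z_\nu\overset d\to\mathbf Z_\infty$.

If $\kappa<1$, the partial-sum processes of $(\mathbf Y_j^\circ,L_j-\bar L)$ and $D_j$ converge jointly to a Brownian motion and a stable subordinator. These limits are independent, being the Gaussian and jump parts of one Lévy process (Resnick and Greenwood, 1979).

In either case, $(\mathbf Z_\nu,g/\bar n)$ converges to a pair of independent variables whose law does not depend on $x_0$. Since $N/\bar n\to1$ in probability, (2.1) identifies this pair as $(\mathbf Z_\infty,A_\kappa)$. By (A.1), $\|(g/\nu)^{1/2}\|_q$ is bounded for $q<2$. This gives uniform integrability, and also $\mathbb EA_\kappa^{1/2}<\infty$.

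(b) We have $|\zeta|\le C(H_0+H_\nu)$. The renewal measure of an interval of length $u$ is at most $C(1+u)$. Hence $\mathbb EH_\nu^3\le C\,\mathbb E[H^3(1+D)]<\infty$ when $\kappa>1$. Thus $\|\zeta\|_3=O(\Lambda_T)$ in all cases, and $(g/\nu)^{1/2}\zeta/\Lambda_T$ is uniformly integrable.

Let the *age* be the time from the start of cycle $\nu$ to $T$. Given age $u$, cycle $\nu$ is distributed as a cycle conditioned on $D>u$, and $R=S_{n(u)}$. By Lemma A.3(a), two classical results apply:

- If $\kappa<1$, age$/T$ converges to a beta law (Feller, 1971, XIV.3).
- If $\kappa=1$, $\log(\text{age})/\log T$ converges to the uniform law on $[0,1]$ (Erickson, 1970).

For $\kappa<1$, Lemma A.3(b) now gives $\zeta/\log T\to a/2$ in probability, and the claim follows from (a).

For $\kappa\ge1$, let $\eta(t)$ be the mean of $R-Y^\circ_\nu/2$ at horizon $t$ when there is no initial cycle. If $\kappa=1$, the uniform limit and Lemma A.3(b) give $\eta(t)/\log t\to a/4$.

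If $\kappa>1$, the function $u\mapsto\mathbb E[(S_{n(u)}-Y^\circ/2)\,\mathbb I(D>u)]$ is continuous. It is dominated by the decreasing integrable function $C\,\mathbb E[H\,\mathbb I(D>u)]$. The key renewal theorem therefore gives
$$\eta(t)\to\frac1{\mathbb ED}\Big\{\mathbb E\sum_{i\le L}x_iS_{i-1}-\tfrac12\mathbb E[YD]\Big\}=\eta,$$
where we used $\mathbb E[YD]=\mathbb E\sum_{i\le L}x_iS_i$, by optional stopping.

Now take $k=\lfloor\vartheta k_T\rfloor$ with $0<\vartheta<1$. With probability tending to one, $D_0+\dots+D_k\le(1+\vartheta)T/2$. On this event, the conditional mean of $R-Y_\nu^\circ/2$ given the totals of cycles $0,\dots,k$ is $\Lambda_T(\eta+o(1))$. Also, $Y_0$ is centred and independent of $\mathbf Z_k$. Since $\nu/k_T\to1$, this proves (b) with $\mathbf Z_k$ in place of $\mathbf Z_\nu$. By Kolmogorov's inequality, the error in this replacement vanishes as $\vartheta\uparrow1$. ∎

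### A.4 Expansion at the random sample size

Let $\mathbf W_n=n^{-1/2}\sum_{i\le n}\boldsymbol\xi_i$. By Lemma B.1, $U_n$ is approximated by $W_n+n^{-1/2}Q(\mathbf W_n)$ for a quadratic form $Q$. Let $\pi$ be the corresponding polynomial in Lemma B.2.

**Lemma A.5.** *Let $z_T\to z$ and $d_T=O(\Lambda_T)$ be deterministic. Then*
$$\mathbb P\big(W_N+N^{-1/2}\{Q(\mathbf W_N)+d_T\}\le z_T\big)=\Phi(z_T)+\phi(z)\{e_T(\pi(z)-d_T)-b\,r(T)\}+o(r(T)).$$
*The expansion is unchanged if a constant multiple of $W_NW_N^\ddagger$ is added to $Q(\mathbf W_N)$.*

*Proof.* Call the probability $P_T$.

*Step 1: smoothing.* Condition on $\nu$, the totals of cycle $0$, the variables $(L_j,\mathbf Y_j^\circ,D_j)_{1\le j<\nu}$, and the whole of cycle $\nu$ including its starting state. This fixes $N$ and leaves $\mathbf K_1,\dots,\mathbf K_{\nu-1}$ i.i.d. uniform.

A sum of $k$ centred uniform variables is within $O(1/k)$ in total variation of the normal law with the same variance (Petrov, 1975, Chapter VII). At a cost $O(\mathbb E\nu^{-1})$, we may therefore replace $\sum_{1\le j<\nu}\mathbf K_j$ by $\sigma\sqrt\nu\,\mathbf G$, where $\mathbf G$ is an independent standard normal vector.

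Write $\mathbf Z_\nu=(\mathbf W^\circ,B)$, $\varsigma=\sigma/\sqrt{\bar L}$ and $\mathbf W=\mathbf W^\circ+\varsigma\mathbf G=(W,\mathbf W_-)$. After the replacement,
$$\sqrt N\,\mathbf W_N=\sqrt{\bar n}\,\mathbf W+\mathbf Y_0+\mathbf R-\mathbf Y_\nu^\circ,\qquad N=\bar n+\sqrt{\bar n}\,B+O(H_0+H_\nu).$$
Outside an event of probability $O(g^{-3/5})$, we have $\nu\ge g^{2/5}$, and $H_0^2$, $H_\nu^2$, $|\mathbf Z_\nu|$, $|\mathbf G|$ are at most $g^{1/100}$. The statistic then equals
$$W+\bar n^{-1/2}\{Y_0+R-Y_\nu^\circ+d_T+Q(\mathbf W)-BW/2\}+O(\nu^{-3/4}).$$
Its comparison with $z_T$ is decided by the sign of $W-z_T$, unless $|W-z_T|\le Cg^{1/50}\nu^{-1/2}$. In the latter case, replacing $W$ by $z_T$ inside the braces changes the statistic by $O(\nu^{-3/4})$. The braces then no longer involve the first coordinate of $\mathbf G$.

Integrate out that coordinate and expand $f(x)=\Phi((z_T-x)/\varsigma)$. Hölder's inequality handles the exceptional event, and we obtain
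$$P_T=\mathbb Ef(W^\circ)+\mathbb E\big[\bar n^{-1/2}f'(W^\circ)\{Y_0+R-Y^\circ_\nu+d_T+Q(z_T,\mathbf W_-)-Bz_T/2\}\big]+o(g^{-1/2}).$$

*Step 2: the renewal correction.* Apply Lemma A.1 with $X_j=Y^\circ_j/\sqrt{\bar L-\sigma^2}$ and the function $f(\sqrt{1-\varsigma^2}\,\cdot)$. It gives
$$\mathbb Ef(W^\circ)=\Phi(z_T)+\mathbb E\big[\bar n^{-1/2}\{\tfrac12Y_\nu^\circ f'(W^\circ)+f_1(W^\circ)\}\big]+o(g^{-1/2}).$$
Here $f_1$ is bounded, is continuous in its argument and in $z_T$, and does not depend on the law of $D$. Since $\mathbb Ef'(\sqrt{1-\varsigma^2}Z)=-\phi(z_T)$, Lemma A.4 yields
$$P_T=\Phi(z_T)+e_T\{J(z)-\phi(z)(d_T+\Lambda_T\eta)\}+o(r(T)),\tag{A.4}$$
where
$$J(z)=\mathbb E\big[f_1(W^\circ)+f'(W^\circ)\{Q(z,\mathbf W_-)-Bz/2\}\big]$$
is evaluated in the Gaussian limit.

Adding $WW^\ddagger$ to $Q$ changes $J(z)$ by $-z\phi(z)\mathbb E[W^\ddagger\mid W=z]$. This is zero by (A.3), which proves the last assertion of the lemma.

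*Step 3: identifying $J$.* The function $J$ does not involve the $D_j$. We may therefore compute it using a different clock.

Keep the same data and cycles, with $x_0$ constant, but let each observation take an independent standard exponential amount of time. The argument for $\kappa>1$ applies to this clock. It gives (A.4) with $e_T=T^{-1/2}$, $\Lambda_T=1$, remainder $o(T^{-1/2})$, and $\eta$ replaced by $\eta_0=\mathbb E[YL]/(2\bar L)$.

The count is now Poisson and independent of the data. For $d_T=0$, Lemma B.2 therefore gives $P_T=\Phi(z_T)+T^{-1/2}\{\pi(z)\phi(z)+o(1)\}$. Hence $J(z)=\phi(z)\{\pi(z)+\eta_0\}$.

*Step 4: the constant.* It remains to show that $e_T(\Lambda_T\eta-\eta_0)=(b+o(1))r(T)$. For $\kappa\le1$ this is immediate from (2.2).

For $\kappa>1$, the recursion gives
$$(1-\alpha_0)(D-\mu_0L)=\sum_{i\le L}(x_i-\psi_i)-\alpha_0(x_L-x_0).$$
Here $\mathbb E[Yx_0]=0$ by optional stopping, and $\mathbb E[Yx_L]=0$ by Lemma A.2(b). Optional stopping also gives $\mathbb E[Y\sum_{i\le L}(x_i-\psi_i)]=\bar L\,\mathbb E[x_i\xi_i]$. All series converge absolutely, because $\mathbb E[H(D+L)]<\infty$. Consequently,
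$$\eta-\eta_0=\frac{\mathbb E[x_i\xi_i]}{\mu_0}\Big\{\frac1{2(1-\alpha_0)}-1\Big\}.$$
Finally, $\mathbb E[x_i\xi_i]=\mathbf c'(1,\mu_0)'=\sqrt{V_\alpha}(\mu_0-\Omega_{12}/\Omega_{11})$ and $e_T=\sqrt{\mu_0/T}$. This gives (2.2). ∎

*Proof of Theorem 2.1.* Equation (2.3) follows from Lemma B.2 by conditioning on $x_0$.

For (2.4), let $\mathcal E_T$ be the event that $x_0\le T$, that $g^{2/5}\le N\le T^2$, and that the conclusions of Lemma B.1 hold for all $n\ge g^{2/5}$. By (A.1), the inequality $x_i\ge\omega_0\varepsilon_i$ and a union bound over $n$, we have $\mathbb P(\mathcal E_T^c)=o(g^{-1/2})$.

For any $\delta>0$ and large $T$, on $\mathcal E_T$ the statistic $U_N$ is within $\delta N^{-1/2}$ of its quadratic approximation. Apply Lemma A.5 with $d_T=\pm\delta$, and let $\delta\to0$. ∎

The same argument shows that Lemma A.5 holds with $U_N$ in place of its quadratic approximation.

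## B. Bootstrap theory

Call a sequence of ACD models, indexed by a deterministic sample size $n$, *admissible* if:

- its parameters $\theta_n$ tend to $\theta_0$, and its initial values are constants at most $\exp(\log^2n)$;
- its innovation laws $F_n$ on $(0,\infty)$ have mean one, tend weakly to the standard exponential law, and satisfy $\int e^{u/100}dF_n(u)\le2$;
- its compact parameter sets contain a fixed neighbourhood of $\theta_0$ and lie in a fixed compact rectangle in $(0,\infty)^2$.

Let $\sigma_n^2$ be the variance of $F_n$, and let $V_n$ be the stationary analogue of $V_\alpha$. In such a model, $U_n$ denotes $\tau_n/\sigma_n$ or $\sqrt{n/V_n}(\hat\alpha_n-\alpha_n)/\sigma_n$, with $\tau_n$ centred at $\alpha_n$.

An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. Put $\delta_n=n^{-1/2}(\log n)^{2/3}$. Fix $s\in(0,1/10)$ and $\rho<1$ with $\mathbb E(\alpha_0\varepsilon_i)^s<\rho$. Along an admissible sequence, the same bound holds for large $n$.

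### B.1 Proof of Theorem 4.1

*Residuals.* For deterministic $n$, Lemma B.1 gives $|\theta^*-\theta_0|\le C\delta_n$ outside a negligible event. Then, uniformly in $i$,
$$x_i/\psi_i(\theta^*)=\varepsilon_i\{1-(\theta^*-\theta_0)'v_i/\psi_i+O(\delta_n^2)\}.$$
For $k=1,2$, the $k$th empirical moment of the residuals is thus, outside a negligible event,
$$\Big(n^{-1}\sum_{i\le n}\varepsilon_i^k\Big)\{1-k(\theta^*-\theta_0)'\mathbb E[v_i/\psi_i]\}+O(n^{-9/10}).$$
The estimation effect cancels on rescaling. The variance $\hat\sigma^2$ of the scaled residuals therefore satisfies
$$\hat\sigma^2=1+n^{-1/2}W_n^\ddagger+O(n^{-9/10}).\tag{B.1}$$

The following also hold outside an event of probability $O(n^{-10})$, by a union bound and the Bernstein, Rosenthal and Dvoretzky–Kiefer–Wolfowitz inequalities, respectively:

- $\max_{i\le n}\varepsilon_i\le\log^2n$;
- $\hat\sigma-1=O(\delta_n)$;
- $n^{-1}\sum_{i\le n}e^{\varepsilon_i/50}\le2$;
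- the law of the scaled residuals is within $O(\delta_n)$ of the exponential law in Kolmogorov distance.

Add these properties and (B.1), for all $n\ge g^{2/5}$, to the definition of $\mathcal E_T$. For the parametric bootstrap, put $\hat\sigma=1$.

Any sequence of outcomes chosen from the events $\mathcal E_T$ produces an admissible sequence of bootstrap models. Hence Lemma B.2 holds under $\mathbb P^*$, uniformly on $\mathcal E_T$.

*Part 1.* Fix $\delta>0$. For large $T$, on $\mathcal E_T$,
$$\frac{\tau_N}{\hat\sigma}+\frac{\pi(z_p)+\delta}{\sqrt N}\le z_p\ \Longrightarrow\ \hat p_\tau^*\le p\ \Longrightarrow\ \frac{\tau_N}{\hat\sigma}+\frac{\pi(z_p)-\delta}{\sqrt N}\le z_p.$$
By (B.1), in the residual case division by $\hat\sigma$ adds $-W_NW^\ddagger_N/2$ to $Q$. Apply Lemma A.5 with $d_T=\pi(z_p)\pm2\delta$, and let $\delta\to0$.

*Part 2.* Let $V^*$ be the stationary analogue of $V_\alpha$ in the bootstrap model. We claim that, uniformly on $\mathcal E_T$,
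$$V^*-V_\alpha=o(N^{-1/2}\log T).\tag{B.2}$$
The stationary variable $y=\alpha x_i/\omega$ can be written as $\sum_{j\ge1}u_1\cdots u_j$, where the $u_j$ are i.i.d. copies of $\alpha\varepsilon_i$. The entries of $\Omega$ are smooth functions of $\theta$ and of $\mathbb E(1+y)^{-k}$, $k=1,2$.

Let $G$ and $G^*$ be the distribution functions of $u_j$ in the original and bootstrap models. Replace the $u_j$ one at a time. At step $j$, write $y=y'+u_jy''$, where $(y',y'')$ is independent of $u_j$ and $\mathbb E(y'')^s\le C\rho^j$. The derivative of $(1+y)^{-k}$ in $u_j$ is at most $2(y'')^su_j^{s-1}$ in absolute value. Integrating by parts and summing over $j$, we bound the change in $\mathbb E(1+y)^{-k}$ by
$$C\int_0^\infty|G^*(u)-G(u)|\,u^{s-1}du=O(\delta_N\log^{2s}N).$$
Since $2s+2/3<1$ and $N\le T^2$, this proves (B.2).

The bootstrap critical value for $\sqrt{N/V_\alpha}(\hat\alpha_N-\alpha_0)$ is therefore
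$$\{1+o(N^{-1/2}\log T)\}\,\{z_p-N^{-1/2}(\pi(z_p)+o(1))\}.$$
If $\kappa\le1$ or $z_p=0$, this equals $z_p-N^{-1/2}\{\pi(z_p)+o(\Lambda_T)\}$. Conclude as in Part 1, with $d_T=\pi(z_p)\pm2\delta\Lambda_T$.

*Part 3.* Lemma B.2 gives $q_n(p)=z_p-n^{-1/2}\{\pi(z_p)+o(1)\}$. The same choice of $d_T$ applies. ∎

### B.2 Proof of Theorem 4.2

Multiply the bootstrap durations by $\varrho=\omega_0/\tilde\omega_N$. The result is an exponential ACD process with parameter $\theta_0$ and initial value $\varrho x_0$, observed up to time $\varrho T$. The $t$-statistic is unchanged if the first coordinate of $\Theta$ is rescaled accordingly. Uniformly on $\mathcal E_T$, we have $\varrho\to1$.

The proof of (2.4) allows such variation in the initial value and parameter set, and it allows $z_T\to z$. Put $z_T^\pm=z_p-e_T\pi(z_p)+(b\pm\delta)r(T)$. Then both $\mathbb P(\tau_N\le z_T^\pm)$ and, uniformly on $\mathcal E_T$, $\mathbb P^*(\tau^*\le z_T^\pm)$ equal
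$$p\pm\delta\phi(z_p)r(T)+o(r(T)).$$
On $\mathcal E_T$, for large $T$, the event $\{\hat p^*_\tau\le p\}$ therefore lies between $\{\tau_N\le z_T^-\}$ and $\{\tau_N\le z_T^+\}$. Let $\delta\to0$. ∎

### B.3 Likelihood lemmas

Call $\varphi_i=\varphi^{(1)}(x_{i-1})\varepsilon_i+\varphi^{(0)}(x_{i-1})$ *regular* if both coefficient functions are bounded and Lipschitz, uniformly in $n$.

Two solutions started at $x$ and $x'$, with common innovations, satisfy $\mathbb E|x_i-x_i'|^s\le\rho^i|x-x'|^s$. Hence
$$\|\varphi_i-\varphi_i'\|_q\le C_q\min(1,\rho^{i-1}|x-x'|^s)^{1/q}.\tag{B.3}$$
Let $\bar\varphi$ be the stationary mean. Martingale projections and Burkholder's inequality, as in Wu (2005), give the bound $C_q\sqrt k$ for centred stationary sums of length $k$. Allowing for the initial value through (B.3),
$$\Big\|\sum_{i\le k}(\varphi_i-\bar\varphi)\Big\|_q\le C_q(\sqrt k+\log^2n).\tag{B.4}$$
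By (B.3), $\varphi_i$ is also uniformly approximable by functions of finitely many innovations. Thus the stationary means and long-run covariances used below converge to their values in the true model.

In this section, $\xi_i=w_i(\varepsilon_i-1)/\sigma_n$, where $w_i$ is the analogue of $\mathbf c'v_i/\psi_i$ in the $n$th model. The vector $\mathbf W_n$ collects the centred sums, divided by $\sqrt n$, of $\xi_i$, the score, the Hessian and $w_i^2$. Its first coordinate is $W_n$, and we call its last coordinate $W_n^\dagger$.

**Lemma B.1.** *Along an admissible sequence, outside a negligible event, both the unrestricted estimator and the estimator restricted by $\alpha=\alpha_n$ are within $C\delta_n$ of $\theta_n$, and*
$$|U_n-W_n-n^{-1/2}Q_n(\mathbf W_n)|\le n^{-3/4}.$$
*The $Q_n$ are quadratic forms that converge to a limit $Q$ not depending on the sequence.*

*Proof.* The summands of $\mathcal L_n(\theta)-\mathcal L_n(\theta_n)$, and their derivatives of every order, are regular uniformly on the rectangle. By (B.4) and Sobolev's inequality, outside a negligible event their averages are uniformly within $n^{-1/2+1/100}$ of the stationary means.

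The mean criterion converges uniformly to $-\mathbb E[R_\theta-1-\log R_\theta]$, where $R_\theta=\psi_i(\theta_0)/\psi_i(\theta)$. This function has the unique maximizer $\theta_0$, with Hessian $-\Omega$ there. Both estimators therefore lie in a small neighbourhood on which $\mathcal L_n/n$ is uniformly strongly concave. Their errors are at most $C/n$ times the norm of the score at $\theta_n$.

The score increments are bounded predictable multiples of $\varepsilon_i-1$. Chernoff's bound shows that the score exceeds $n\delta_n$ with probability at most $C\exp(-(\log n)^{4/3}/C)$, which is negligible.

Finally, expand the score equation to second order and the standard error to first order. The term of order $n^{-1/2}$ is quadratic in the normalized score and Hessian. Its coefficients are continuous functions of $\sigma_n$ and of stationary means. By the bounds above, the remainder is $O(n^{-9/10})$. ∎

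**Lemma B.2.** *There is a polynomial $\pi$, the same for all admissible sequences, such that*
$$\sup_z|\mathbb P(U_n\le z)-\Phi(z)-n^{-1/2}\pi(z)\phi(z)|=o(n^{-1/2}).$$
*The same holds for $\tilde U_n=W_n+n^{-1/2}Q_n(\mathbf W_n)$.*

*Proof.* By Lemma B.1 it suffices to treat $\tilde U_n$. We use Esseen's smoothing inequality (Feller, 1971, XVI.3) with cutoff $M\sqrt n$, where $M$ is arbitrary and fixed.

Put $m=\lceil\log^3n\rceil$. For $i>m$, *truncate* the $i$th summand of $\mathbf W_n$ by restarting the recursion from zero at time $i-m$. By (B.3), this changes $\mathbf W_n$ by less than any power of $1/n$ in each $\|\cdot\|_q$.

*Step 1: a first-order bound.* Arrange the truncated summands in blocks of length $\lfloor\sqrt n\rfloor$, separated by gaps of length $m$. The gaps and end pieces contribute $O(n^{-1/5})$ to $\mathbf W_n$ in each $\|\cdot\|_q$. The blocks are i.i.d., and each contributes $O(n^{-1/4})$.

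Lindeberg's replacement argument gives, for polynomials $P$ of degree at most two,
$$\mathbb E[P(\mathbf W_n)e^{\mathrm itW_n}]=\mathbb E[P(\mathbf G_n)e^{\mathrm itG_n}]+O(n^{-1/5}(1+|t|)^3).\tag{B.5}$$
Here $\mathbf G_n$ is centred Gaussian with the long-run covariance of the summands. In particular, $G_n$ has variance one.

*Step 2: $|t|\le n^{1/100}$.* Let $\chi_j$ be the conditional mean of $e^{\mathrm it\xi_j/\sqrt n}$ given the past. The products $\prod_{j\le k}(e^{\mathrm it\xi_j/\sqrt n}/\chi_j)$ form a martingale with mean one.

Stop it at time $n$, or earlier if $|\sum_{j\le k}(w_j^2-1)|$ exceeds $n^{51/100}$. The stopped martingale is bounded by $Ce^{t^2/2}$, and early stopping is negligible by (B.4). Multiply by $e^{-t^2/2}$ and expand $\log\chi_j$ to third order. With $m_{3,n}$ the stationary third moment of $\xi_i$, this gives
$$\mathbb Ee^{\mathrm itW_n}=e^{-t^2/2}+n^{-1/2}\mathbb E\big[e^{\mathrm itW_n}\{(\mathrm it)^2W_n^\dagger/2+(\mathrm it)^3m_{3,n}/6\}\big]+O(n^{-9/10}).$$
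Expanding the quadratic part of $\tilde U_n$ and using (B.5), we obtain
$$\mathbb Ee^{\mathrm it\tilde U_n}=e^{-t^2/2}+n^{-1/2}\mathbb E\big[e^{\mathrm itG_n}\{\mathrm itQ_n(\mathbf G_n)+(\mathrm it)^2G_n^\dagger/2+(\mathrm it)^3m_{3,n}/6\}\big]+O(n^{-3/5}).$$
The last expectation is $te^{-t^2/2}$ times a polynomial with convergent coefficients. It is thus the Fourier–Stieltjes transform of $\pi_n\phi$, for polynomials $\pi_n\to\pi$.

For $|t|\le1/n$ the remainder is also $O(|t|)$. This range therefore contributes $O(n^{-3/5}\log n)$ to Esseen's integral.

*Step 3: $n^{1/100}<|t|\le M\sqrt n$.* We use a conditioning argument in the spirit of Götze and Hipp (1983), working with the truncated summands.

Call $\varepsilon_j$ *free* if $j\le n^{99/100}$ is a multiple of $2m$. It enters only the summands $j,\dots,j+m-1$. Let $\mathbf B_j$ be their sum. The $\mathbf B_j$ depend on disjoint sets of innovations, so $\mathbf W'=n^{-1/2}\sum_j\mathbf B_j$ has $\|\mathbf W'\|_q=O(n^{-1/200})$. The vector $\mathbf W_n-\mathbf W'$ involves no free innovation.

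Expand $\exp(\mathrm itn^{-1/2}\{Q_n(\mathbf W_n)-Q_n(\mathbf W_n-\mathbf W')\})$ to order $200$. The expected remainder is $O(1/n)$. Multiplying out produces polynomially many terms, each involving at most $400$ of the $\mathbf B_j$. Condition on the non-free innovations and use the Cauchy–Schwarz inequality. With $k_n$ the number of free indices, this gives
$$|\mathbb Ee^{\mathrm it\tilde U_n}|\le C/n+n^C\{\mathbb E\cos(t\Delta_n/\sqrt n)\}^{(k_n-400)/2}.\tag{B.6}$$
Here $\Delta_n$ is the change in the first coordinate of $\mathbf B_j$ when $\varepsilon_j$ is replaced by an independent copy $\varepsilon_j'$.

By (B.3), $\Delta_n$ converges in law to $\Delta=\sum_{i\ge j}(\xi_i-\xi_i')$, computed in the stationary exponential model. Almost surely, this series is continuous in $(\varepsilon_j,\varepsilon_j')\in(0,\infty)^2$ and vanishes on the diagonal. If $\mathbb E\cos(u\Delta)=1$ for some $u\ne0$, then $\Delta$ takes values in a lattice, and continuity forces $\Delta=0$. This is impossible, because
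$$\mathbb E[\Delta\mid x_{j-1},\varepsilon_j,\varepsilon'_j]=w_j(\varepsilon_j-\varepsilon_j').$$

It follows that, for some $c_M>0$ and all large $n$,
$$\mathbb E\cos(u\Delta_n)\le1-c_Mu^2,\qquad|u|\le M.$$
For small $u$ this holds because $|\Delta_n|$ lies in a fixed compact subset of $(0,\infty)$ with probability bounded below. For the remaining $u$ it follows from locally uniform convergence of characteristic functions.

The second term in (B.6) is therefore at most $n^C\exp\{-n^{1/100}/(Cm)\}$. This range contributes $O(n^{-1}\log n)$ to Esseen's integral.

The total error is at most $C/(M\sqrt n)+o(n^{-1/2})$, with this last $C$ independent of $M$. Letting $M\to\infty$ completes the proof. ∎
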